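# A Short Proof that Swap Response Regret Can Be Minimized

Claude

*Autonomous unpublished manuscript*

## Abstract

Response regret compares an agent with a robot that replaces it at a random time and then faces the other agent's reactions. Zinkevich's main theorem on this concept says that swap response regret can be minimized, uniformly over all behaviors of the other agent. We give a short proof for every finite bimatrix game and every discount factor $0<\gamma<1$; at $\gamma=1$ the statement is false. Our behavior scores each robot with a discounted importance-sampling estimate and solves one linear system per time step. It needs no blocks of play, no restarts, and no bandit algorithm as a subroutine. The only result used without proof is Azuma's inequality. The guarantees for external response regret and correlated equilibria follow as corollaries.

## Introduction

An agent that always defects against tit-for-tat has no regret in the usual sense, although it could have started a profitable cooperation at any time. Response regret (Zin05) charges the agent for such missed chances. However, minimizing it looks difficult. The reactions that the agent could have provoked are unobserved, the deviations to be considered overlap in time, and there are infinitely many of them.

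Standard tools suggest a layered argument. One would cut the play into blocks, run a bandit swap regret algorithm over the strategies of a block, extend its guarantee to deviations that begin inside a block, and restart with longer blocks. Can one instead choose each action directly, as in traditional regret matching?

We show that one can: a single recursion, Equation 8 below, accounts for all of the overlapping deviations. We first fix the definitions and state the theorem, and then describe the earlier ideas that we use. Next we construct the behavior and prove the theorem. We close with its consequences and some remaining questions.

## Fundamentals of Response Regret

The concepts in this section are those of (Zin05), in lighter notation.

### Repeated Bimatrix Games and Behaviors

The agents have finite action sets $A_1$ and $A_2$, and $m=|A_1|$. The first agent's utility is $u:A_1\times A_2\to[0,1]$. This range loses no generality, since shifting utilities leaves regret unchanged and scaling them scales it. Fix a discount factor $0<\gamma<1$ and put
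$$G=\frac1{1-\gamma},\qquad\text{so that}\qquad G=1+\gamma G.$$

Let $H$ be the set of finite sequences of joint actions. For a history $h$, we write $h_s$ for its $s$th joint action and $h(s)$ for its first $s$ joint actions. The first agent's action at step $s$ is $a_s$, and its utility is $u_s=u(h_s)$.

A **behavior** for the first agent is a map $\sigma_1:H\to\Delta(A_1)$. We view it as a distribution over deterministic behaviors $\tau:H\to A_1$ in the standard way, drawing $\tau(g)$ from $\sigma_1(g)$ independently for each $g\in H$. The second agent uses an arbitrary $\sigma_2:H\to A_2$. Together, $\tau$ and $\sigma_2$ generate the history $h$.

### Robots and Trials

A **robot** $\phi$ maps $j\ge0$ joint actions and $j+1$ suggested actions to an action in $A_1$. Its **trial** beginning at step $t$ is the history $g$ with $g(t-1)=h(t-1)$ and, for $s\ge t$,
$$c_s=\tau(g(s-1)),\qquad g_s=\big(\phi(g_t,\dots,g_{s-1};\,c_t,\dots,c_s),\ \sigma_2(g(s-1))\big).$$
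Thus the robot keeps receiving suggestions $c_s$ after it deviates, and both the suggestions and the second agent react to its play. Let $v^\phi_{t,s}=u(g_s)$. The **swap response regret** after $T$ steps is¹
$$R_T=\max_\phi\ \frac1T\sum_{1\le t\le s\le T}\gamma^{s-t}\big(v^\phi_{t,s}-u_s\big).\tag{1}$$

A behavior **minimizes swap response regret** if for every $\epsilon>0$ there is a $T_0$ such that, for every $\sigma_2$,
$$\Pr[\exists\, T>T_0:\ R_T>\epsilon]<\epsilon.$$

**Theorem 1** (Zin05, Theorem 3). *For every finite bimatrix game and every $0<\gamma<1$, some behavior minimizes swap response regret.*

The original statement says only $\gamma>0$, but $\gamma=1$ must be excluded. Let $A_1=\{1,2\}$ and $A_2=\{0,1,2\}$, with utility 1 when the actions are equal and 0 otherwise. Given $\sigma_1$ and $T_0$, let the second agent play 0 for $T_0$ steps. It then plays an action $b\in\{1,2\}$ that the first agent misses with probability at least $1/2$. After a miss, the robot that always plays $b$ gains 1 in every undiscounted trial, so $R_{T_0+1}\ge1$.

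¹ The swap definition in (Zin05) prints the trial length as $(t-|h|)+1$. We read it as $(|h|-t)+1$, as in that paper's external definition.

## Motivation for the Construction

For traditional swap regret, one weights each deviation by the positive part of its regret and plays a stationary distribution of the weighted average of the deviations. The next increment of the regret vector is then orthogonal to the weights in expectation, so the squared norm of the weights grows slowly (Bla56; FV97; HM00; GGM08). Unobserved utilities can be estimated by exploring and importance sampling (ACBFS02; BM07), and countably many deviations can be accommodated (Leh03).

The closest algorithms are for finite extensive-form games that are replayed from their start. Our robots correspond to the behavioral deviations of (MDL+21), where a deviation's local choices are weighted by the probabilities of its memory states. In (FCMG21), a fixed point is built one information set at a time. We borrow both ideas.

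Our estimate is an eligibility trace with per-decision importance weights (PSS00). A similar estimate is shown in (ESWB25) to be consistent for deviation regret, a close relative of response regret.

Here we fit these ideas to a single unending play. The stationary distribution no longer gives orthogonality, because trials that began earlier are still running. However, their contribution shrinks by a factor of $\gamma$ at each step, apart from a small error caused by the change in the weights. Slow change plays a similar role for losses with memory (MOSW02). This is enough for the traditional argument to go through.²

² The paper (Zin05) states Theorem 1 without proof and refers to (Zin04) for the external version. We have not been able to consult (Zin04), so we cannot compare the arguments line by line. We know of no later proof. The recent work (LOYZ26) discusses response regret, but minimizes a different regret under restrictions on memory.

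## Minimizing Swap Response Regret

A robot of **length** $k\ge1$ is one defined only for the first $k$ steps of a trial. There are finitely many of each length. List them all as $\phi_1,\phi_2,\dots$ in order of length, so that the length $k_i$ of $\phi_i$ is at most $i$. The pair $(i,t)$ is **live** at step $s$ if $1\le t\le s<t+k_i$.

At step $s$ we score the first $n_s$ robots and explore with probability $1/n_s$. Define
$$n_s=\lceil\ln\ln(s+2)\rceil,\qquad B_s=G\,(mn_s)^{n_s}.$$
We use only that $n_s$ is a nondecreasing sequence of positive integers, that $n_s\to\infty$, and that $B_s=s^{o(1)}$.

### Estimating What a Robot Would Have Earned

We define the row vector $p_s=\sigma_1(h(s-1))$ by induction on $s$, for every history $h$. All of its entries will be positive. For $(i,t)$ live at $s$, let
$$Q^i_{t,s}=\sum_{c_t,\dots,c_s\in A_1}\ \prod_{j=t}^s p_j(c_j)\,\mathbf 1\big[\phi_i(h_t,\dots,h_{j-1};c_t,\dots,c_j)=a_j\big].\tag{2}$$
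This is the probability that the robot reproduces $a_t,\dots,a_s$ when it receives independent suggestions drawn from $p_t,\dots,p_s$. Define
$$\theta_{t,s}=\prod_{j=t}^s\Big(1-\frac1{n_j}\Big),\qquad Z^i_{t,s}=\frac{\theta_{t,s}\,Q^i_{t,s}}{\prod_{j=t}^s p_j(a_j)},$$
with $Q^i_{t,t-1}=Z^i_{t,t-1}=1$. Thus $Z$ is a likelihood ratio, reduced by the factor $\theta$ to pay for exploration.

Let $M^i_{t,s}(c,a)$ be the probability that the robot answers suggestion $c$ with action $a$ at step $s$, conditional on its having reproduced $a_t,\dots,a_{s-1}$. If that event has probability zero, use the identity matrix. This stochastic matrix depends only on $h(s-1)$, and $Q^i_{t,s}=Q^i_{t,s-1}\,(p_sM^i_{t,s})(a_s)$. Hence
$$Z^i_{t,s}=Z^i_{t,s-1}\cdot\frac{(1-1/n_s)\,(p_sM^i_{t,s})(a_s)}{p_s(a_s)}.\tag{3}$$

Finally, define
$$y_s(i)=\sum_{t:\ (i,t)\text{ live at }s}\gamma^{s-t}Z^i_{t,s},\qquad e_s(i)=\big(y_s(i)-G\big)\mathbf 1[i\le n_s],\qquad r_T=\sum_{s=1}^T u_se_s.$$
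The utility $u_s$ is credited $y_s(i)$ times to robot $i$ and $G$ times to the agent. We call $r_T$ the vector of **estimated regrets**. The vectors $e_s$ and $r_T$ have finite support, and we use the Euclidean inner product and norm on them.

### Choosing the Next Action

Let $\nu$ be the uniform distribution on $A_1$. At step $s$, the behavior does the following.

1. Set $\lambda_s(i)=\max(r_{s-1}(i),0)$.
2. Give each live pair $(i,t)$ the weight $\lambda_s(i)\gamma^{s-t}Z^i_{t,s-1}$. Let $W_s$ be the total weight, and let $M_s$ be the weighted average of the matrices $M^i_{t,s}$ (the identity if $W_s=0$).
3. Play according to the solution of
$$p_s=(1-1/n_s)\,p_sM_s+\nu/n_s.\tag{4}$$

Only finitely many weights are nonzero, and everything here depends only on $h(s-1)$. The solution of Equation 4 is the probability vector $\frac1{n_s}\sum_{j\ge0}(1-1/n_s)^j\,\nu M_s^j$. Its entries are at least $1/(mn_s)$, so
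$$0\le Z^i_{t,s}\le(mn_s)^{k_i}\qquad\text{and}\qquad |e_s(i)|\le B_s.\tag{5}$$

### Bounding the Estimated Regret

The first half of the proof is deterministic.

**Lemma 2.** *On every history, $r_T(i)\le\sqrt{2TB_T^3}$ for all $i$ and $T$.*

*Proof.* By Equations 3 and 4,
$$\sum_i\lambda_s(i)\,y_s(i)=W_s\,\frac{(1-1/n_s)(p_sM_s)(a_s)}{p_s(a_s)}\le W_s.\tag{6}$$
Let $2\le s\le T$. A pair that is live at $s$ either begins at $s$ or was live at $s-1$. Therefore
$$W_s\le\sum_i\lambda_s(i)\big(1+\gamma\,y_{s-1}(i)\big).\tag{7}$$
Combine these inequalities and subtract $G\sum_i\lambda_s(i)$. Since $G=1+\gamma G$ and $\lambda_s$ is supported on $i\le n_{s-1}$, we obtain
$$\langle\lambda_s,e_s\rangle\le\gamma\,\langle\lambda_s,e_{s-1}\rangle.\tag{8}$$

Put $K=n_TB_T^2$, which bounds $\|e_s\|^2$ for all $s\le T$. Taking positive parts does not increase distances, so $\|\lambda_s-\lambda_{s-1}\|\le\|e_{s-1}\|$. Equation 8 now gives
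$$\langle\lambda_s,e_s\rangle\le\gamma\big(\langle\lambda_{s-1},e_{s-1}\rangle+K\big).$$
As $\lambda_1=0$, induction yields $\langle\lambda_s,e_s\rangle\le\gamma GK$ for all $s\le T$.

In each coordinate, $0\le\lambda_{s+1}\le|\lambda_s+u_se_s|$. Since $0\le u_s\le1$,
$$\|\lambda_{s+1}\|^2\le\|\lambda_s\|^2+2\gamma GK+K\le\|\lambda_s\|^2+2GK.$$
Summing gives $\|\lambda_{T+1}\|^2\le2TGK\le2TB_T^3$, and $r_T(i)\le\|\lambda_{T+1}\|$. ∎

### From Estimates to Trials

Fix $\sigma_2$. Let $\mathcal F_s$ be the $\sigma$-algebra generated by the values of $\tau$ on all histories of length less than $s$. It determines the actual play, and every trial, through step $s$.

**Lemma 3.** *If $(i,t)$ is live at $s$, then*
$$\mathbb E\big[\theta_{t,s}\,v^{\phi_i}_{t,s}-Z^i_{t,s}\,u_s\ \big|\ \mathcal F_{t-1}\big]=0.$$

*Proof.* Condition on $\mathcal F_{t-1}$, which fixes $h(t-1)$. Because $\sigma_2$ is deterministic, each string $a_t,\dots,a_s$ determines one extension $g$ of $h(t-1)$ to length $s$. Evaluate $p_j$, $Q^i_{t,s}$ and $Z^i_{t,s}$ on $g$.

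The values $\tau(g(j-1))$, for $t\le j\le s$, are independent with distributions $p_j$. So the actual play follows $g$ with probability $\prod_{j=t}^sp_j(a_j)$, and the trial follows $g$ with probability $Q^i_{t,s}$. Both terms in the lemma therefore have conditional expectation $\theta_{t,s}\sum_gQ^i_{t,s}\,u(g_s)$. ∎

We also use **Azuma's inequality** (Azu67): a sum of at most $T$ martingale differences, each at most $B$ in absolute value, exceeds $x>0$ with probability at most $\exp(-x^2/(2TB^2))$.

*Proof of Theorem 1.* Given $\epsilon$, choose $k\ge1$ with $\gamma^kG\le\epsilon/2$. Let $I$ be the finite set of indices of the robots of length $k$, and consider any $T$ with $n_T\ge\max I$. For $i\in I$ and $t\le T$, put
$$D^i_t=\sum_{s=t}^{\min(T,\,t+k-1)}\gamma^{s-t}\big(\theta_{t,s}\,v^{\phi_i}_{t,s}-Z^i_{t,s}\,u_s\big).$$
By Equation 5, $|D^i_t|\le B_T$. Moreover, $D^i_t$ is $\mathcal F_{t+k-1}$-measurable, and by Lemma 3 it has mean zero given $\mathcal F_{t-1}$. Thus the $D^i_t$ with $t$ in a fixed residue class modulo $k$ are martingale differences. Applying Azuma's inequality to each class and each $i$ shows that
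$$\sum_{t\le T}D^i_t\le kT^{2/3}\qquad\text{for all }i\in I,\tag{9}$$
except with probability at most $k|I|\exp(-T^{1/3}/(2B_T^2))$. Since $B_T=T^{o(1)}$, these bounds have a finite sum over $T$.

Suppose that Equation 9 holds. Take any robot $\phi$, and let $\phi_i$, with $i\in I$, be its restriction to $k$ steps. Cutting a trial off after $k$ steps loses at most $\gamma^kG$. Inserting the factors $\theta_{t,s}\ge1-k/n_t$ loses at most $k^2/n_t$ more. Hence
$$\sum_{1\le t\le s\le T}\gamma^{s-t}v^\phi_{t,s}\ \le\ \frac{\epsilon T}2+\sum_{t\le T}\frac{k^2}{n_t}+kT^{2/3}+\sum_{s\le T}u_s\,y_s(i).$$
The last sum is at most $G\sum_{s\le T}u_s+r_T(i)+C$, where $C$ covers the finitely many steps with $n_s<i$. By Equation 5, one $C$ serves for all $i\in I$, all $T$ and all histories.

The agent's side of Equation 1 is
$$\sum_{1\le t\le s\le T}\gamma^{s-t}u_s=G\sum_{s\le T}(1-\gamma^s)u_s\ \ge\ G\sum_{s\le T}u_s-G^2.$$
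Subtracting and using Lemma 2, we find
$$R_T\le\frac\epsilon2+\frac1T\Big(\sum_{t\le T}\frac{k^2}{n_t}+kT^{2/3}+\sqrt{2TB_T^3}+C+G^2\Big).$$
The second term tends to zero. Neither it nor the bounds on the failure probabilities depend on $\sigma_2$. Choose $T_0$ so that, beyond $T_0$, we have $n_T\ge\max I$, the second term is at most $\epsilon/2$, and the failure bounds sum to less than $\epsilon$. ∎

## External Response Regret and Correlated Equilibria

**External response regret** is Equation 1 with the maximum restricted to robots that ignore their suggestions. It is at most $R_T$, and minimizing it is defined in the same way. We therefore have the following.

**Corollary 4** (Zin05, Theorem 2). *For every finite bimatrix game and $0<\gamma<1$, the behavior above minimizes external response regret.*

Now let both agents draw deterministic behaviors, independently, and play for $T$ steps. A referee secretly picks $t$ uniformly from $\{1,\dots,T\}$. In a fresh discounted repeated game, it privately recommends moves, one at a time, from the continuations of these two behaviors after $h(t-1)$. This device is an **$\epsilon$-correlated equilibrium** if neither agent can gain more than $\epsilon$ in expectation by disobeying while the other obeys.

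**Corollary 5** (Zin05, Theorem 4). *Suppose that both agents minimize swap response regret in a finite bimatrix game with $0<\gamma<1$. For every $\epsilon>0$ there is a $T_0$ such that, with probability at least $1-\epsilon$, the device is an $\epsilon$-correlated equilibrium for all $T>T_0$.*

*Proof.* Scale both utilities to $[0,1]$. It suffices to consider deterministic ways of disobeying, and these are robots. The expected gain of a robot $\phi$ is
$$\frac1T\sum_{t\le T}\sum_{s\ge t}\gamma^{s-t}\big(v^\phi_{t,s}-u_s\big)\le R_T+\frac{G^2}T.$$
For each agent, condition on the other agent's deterministic behavior and apply the definition of minimizing regret with $\epsilon/2$. Take $T_0$ large enough for both agents and at least $2G^2/\epsilon$. A union bound finishes the proof.³ ∎

³ Using the continuations after $h(t)$ instead, as (Zin05) does, changes the gain by at most $2G/T$.

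## Future Work

We chose $n_s$ to keep the proof short, and the resulting convergence is extremely slow. It would be useful to know the best possible dependence of $T_0$ on $\epsilon$, $\gamma$ and the size of the game. Our argument also does not address the question in (Zin05) of reaching subgame perfect correlated equilibria.

## Conclusion

For finite games with $0<\gamma<1$, swap response regret can be minimized by regret matching on discounted likelihood ratios. A stationary distribution gives Equation 8, which bounds the estimated regret on every history. Azuma's inequality then carries the bound over to the trials that were never played.
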